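# Minimax fair functional classification from sparse to dense designs: tight tolerances and the failure of linear scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of Gaussian functional data when the disparity of opportunity must stay below a tolerance $\delta$ with probability $1-\eta$. The eigenfunctions are unknown, and each of the $N$ training curves is seen either completely or, with noise, at $m\ge2$ random points. For complete curves we improve the excess risk bound of Hu, Xue, Lin and Yu (2025) to the minimax rate, under weaker assumptions. For discretely observed curves, a case they left open, we determine the minimax rate jointly in $N$, $m$, $\delta$ and $\eta$. It contains a term in which sparsity and the tolerance interact. Where this term matters, post-processing a linear score can be polynomially suboptimal, although the fair Bayes classifier is itself linear. We find the exact rate of linear-score rules and construct a nonlinear classifier that attains the minimax rate. The bounds match up to constants when $\delta$ is fixed or $m$ exceeds a power of $\log N$, and up to logarithmic factors otherwise.

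## 1 Introduction

When decisions about people are based on curves, such as activity profiles or longitudinal biomarkers, a classifier may be required to have nearly equal true positive rates in two groups. This creates two statistical tasks. A discriminant direction must be estimated, and the true positive rates of the resulting rule must be known accurately enough to guarantee the constraint.

Hu, Xue, Lin and Yu (2025), henceforth HXLY, initiated the study of this problem for homoscedastic Gaussian processes. Their main result is an excess risk bound (their Theorem 5), made explicit for the disparity of opportunity in their Corollary 6. Suppose that the eigenvalues decay like $j^{-\alpha}$ and the coefficients of the mean difference like $j^{-\beta}$, and put $\kappa=2\beta-\alpha-1>0$. Ignoring logarithms, their bound is
$$
N^{-\kappa/(2\alpha+2)}+N^{-\kappa/(\kappa+1)}+|\tau^\star|N^{-1/2},
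$$
where $\tau^\star$ is the Lagrange multiplier of the constraint. It requires completely observed curves, separated eigenvalues, and an unconstrained Bayes disparity that is not just below $\delta$. They give no lower bound, and they ask how sparse sampling affects the excess risk.

In finite dimensions, Zeng, Cheng and Dobriban (2024a,b) characterised fair Bayes classifiers and introduced the fairness-aware excess risk. Hou and Zhang (2024) obtained minimax rates, up to logarithms, among procedures that are fair with high probability, and showed that the multiplier governs the cost of that guarantee. We use their notion of fairness.

Without fairness, Wang, Shang, Cao and Liu (2021) studied Gaussian functional classification with known eigenfunctions and a common grid; see also arXiv:2612.09337 for a nonparametric treatment of gridded curves. Random designs have been studied for mean estimation (Cai and Yuan, 2011), linear regression (Zhou, Yao and Zhang, 2023; Yan and Yao, 2026a) and principal components (Yan and Yao, 2026b). Our estimator of the discriminant direction combines pooling with ridge regularisation, as do Yan and Yao (2026a). Our main subject is the second task, which changes character under sparse sampling.

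### 1.1 List of contributions

Write $\delta_N=\{\log(1/\eta)/N\}^{1/2}$.

Firstly, for every $m\in\{2,3,\dots,\infty\}$ we obtain the excess risk $r_{N,m}+|\tau^\star|\delta_N$, with $r_{N,m}$ given in (6), and prove that both terms are necessary. For complete curves $r_{N,\infty}=N^{-\kappa/(\kappa+1)}$. This removes the first term of the HXLY bound, together with their eigengap and boundary conditions.

Secondly, we identify the price of a tight tolerance. If $\kappa<\alpha$, every fair procedure also pays $(m\delta^2/\delta_N^2)^{-\kappa/(\alpha-\kappa)}$.

Thirdly, for rules that are functions of one linear score in each group, we show that this price is exactly $(m\delta/\delta_N)^{-\kappa/(\alpha-\kappa)}$, which is larger. Such rules include all group-wise thresholdings of a functional linear discriminant.

Finally, we construct a nonlinear classifier that pays only the smaller price. Its true positive rate is designed to be insensitive to the covariances that sparse data estimate poorly.

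**Notation.** The norm and inner product are those of $L^2([0,1])$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms, and $\preceq$ is the positive semidefinite order. Let $e_1=1$ and $e_j(t)=\sqrt2\cos\{(j-1)\pi t\}$ for $j\ge2$. Let $P_M$ project onto the span of $e_1,\dots,e_M$, and let $Q_M$ be the complementary projection. The standard normal distribution function is $\Phi$. Constants $c,C$, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $\alpha,\beta,C_0,q$ of Section 3.

## 2 Fair Bayes optimal classifier

### 2.1 Problem setup

Let $(X_i,A_i,Y_i)$, $i\le N$, be independent copies of $(X,A,Y)$, with sensitive attribute $A\in\{0,1\}$ and label $Y\in\{0,1\}$. Put $\pi_{a,y}=\mathbb P(A=a,Y=y)$. Given $A=a$ and $Y=y$, the curve $X$ has the Gaussian law $P_{a,y}$ with mean $\mu_{a,y}$ and covariance $K_a$. Expectation under this law is $\mathbb E_{a,y}$.

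We observe every $(A_i,Y_i)$. If $m=\infty$ we also observe $X_i$. If $2\le m<\infty$ we observe instead
$$
\big(T_{il},\ X_i(T_{il})+\varepsilon_{il}\big),\qquad l\le m,
$$
where $T_{il}\sim{\rm Unif}[0,1]$ and $\varepsilon_{il}\sim N(0,\sigma^2)$ are independent of each other and of everything else. The new curve to be classified is complete, so the benchmark is the same for every $m$.

A classifier $f(x,a)\in[0,1]$ is the probability of predicting $1$. Its misclassification error is $R(f)$, and its disparity of opportunity is
$$
{\rm DO}(f)=\mathbb E_{1,1}f(X,1)-\mathbb E_{0,1}f(X,0).
$$
The fair Bayes classifier $f^\star$ minimises $R(f)$ subject to $|{\rm DO}(f)|\le\delta$. Replacing $(Y,f)$ by $(1-Y,1-f)$ transfers all our results to predictive disparity.

### 2.2 The oracle rule

Let $(\lambda_{a,j},\phi_{a,j})$ be the eigenpairs of $K_a$. Put $\theta_a=\mu_{a,1}-\mu_{a,0}$, $\nu_a=K_a^{-1/2}\theta_a$, $\Delta_a=\|\nu_a\|$ and
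$$
U_a(x)=\Delta_a^{-1}\sum_j\lambda_{a,j}^{-1}\langle\theta_a,\phi_{a,j}\rangle\langle x-\mu_{a,1},\phi_{a,j}\rangle .
$$
Then $U_a\sim N(0,1)$ under $P_{a,1}$, and $dP_{a,1}/dP_{a,0}=\exp(\Delta_aU_a+\Delta_a^2/2)$. For $\tau\in(-\pi_{0,1},\pi_{1,1})$ define
$$
p_a(\tau)=\pi_{a,1}-(2a-1)\tau,\qquad t_a(\tau)=\frac{\Delta_a}2+\frac1{\Delta_a}\log\frac{p_a(\tau)}{\pi_{a,0}},\qquad D(\tau)=\Phi(t_1(\tau))-\Phi(t_0(\tau)).\tag{1}
$$
The function $D$ is strictly decreasing and changes sign. Let $\tau^\star$ be the point of smallest modulus with $|D(\tau)|\le\delta$, and put $t_a^\star=t_a(\tau^\star)$. Theorem 2 of HXLY gives $f^\star(x,a)=1\{U_a(x)+t_a^\star\ge0\}$. Their decomposition of the excess risk reads
$$
R(f)-R(f^\star)=d_E(f)+\tau^\star\{{\rm DO}(f^\star)-{\rm DO}(f)\},\tag{2}
$$
where the fairness-aware excess risk is
$$
d_E(f)=\sum_ap_a(\tau^\star)\,\mathbb E_{a,1}\Big[|f-f^\star|\,\big|1-e^{-\Delta_a(U_a+t_a^\star)}\big|\Big].\tag{3}
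$$
If $\tau^\star\ne0$, then ${\rm DO}(f^\star)=\delta\,{\rm sign}(\tau^\star)$. Hence $R(f)-R(f^\star)\ge d_E(f)$ whenever $|{\rm DO}(f)|\le\delta$.

### 2.3 A multilevel fair classifier

The idea is simplest with two levels. Suppose the score is $Z+S$, where $Z\sim N(0,1)$ is a smooth part and $S$ is a small, centred, independent rough part. The rule $1\{Z+S+t\ge0\}$ accepts with probability $\mathbb E\Phi(t+S)$. This depends on ${\rm var}(S)$, which is hard to estimate from sparse data. In contrast, the rule
$$
1\{\Phi(-Z)\le\Phi(t)+\Phi'(t)S\}
$$
accepts with probability $\Phi(t)$, up to a negligible tail, whatever the small variance of $S$ may be. Its boundary has moved by only $O(S^2)$.

We apply this idea to a telescoping sum of scores, keeping only products whose levels add up to at most $k$. This index set is the one used in sparse grids (Smolyak, 1963), and the telescoping is as in multilevel Monte Carlo (Giles, 2008). For a power series $F(u)=\sum_jF_ju^j$, write $\mathcal TF=\sum_{j\le k}F_j$.

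For $J\in\mathbb N_+$ define
$$
W_J=\sum_{j\le J}j^{\alpha-\kappa-1},\qquad V_J=1+\frac{W_J}m,\qquad H_J=1+\frac{J^\alpha}m,\qquad \Psi(J)=J^{\kappa+1}H_JV_J,
$$
and $M_J=\lceil200C_0J^{1+(\kappa-\alpha)_+/2}\rceil$. Note that $J^{\alpha-\kappa}\lesssim W_J\le J^\alpha$.

Given $M$, put $m'=\lfloor m/2\rfloor$ and
$$
\mathsf X_i=\frac1{m'}\sum_{l\le m'}\{X_i(T_{il})+\varepsilon_{il}\}\sum_{j\le M}e_j(T_{il})e_j .
$$
Define $\mathsf X_i'$ in the same way from the next $m'$ points. If $m=\infty$, set $\mathsf X_i=\mathsf X_i'=X_i$. For a pair $i,i'$ of subjects from one cell $(a,y)$, put $\mathsf D=(\mathsf X_i-\mathsf X_{i'})/\sqrt2$ and $\mathsf D'=(\mathsf X'_i-\mathsf X'_{i'})/\sqrt2$. The *pooled covariance* of a collection of disjoint pairs is the average of $(\mathsf D\otimes\mathsf D'+\mathsf D'\otimes\mathsf D)/2$.

**Algorithm 1.** The inputs are $\delta$, $\eta$, and integers $J_0\ge1$ and $k\ge0$. Put $J_\ell=2^\ell J_0$, $n=\lfloor N/(8C_0)\rfloor$ and
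$$
\omega=\delta_N\big[\{1+(k+1)^2W_{J_0}/m\}\,V_{J_k}\big]^{1/2}.
$$
Steps S1 and S2 are run in each group $a$, whose index is suppressed.

**S1. Directions.** Take $n$ pairs from each class as training data. For each $J\in\{J_0,\dots,J_k\}$, use $M=M_J$ and $\rho=J^{-\alpha}$. Let $\hat\theta$ be the mean of the $\mathsf X_i$ in class $1$ minus that in class $0$, and let $\hat K$ be the pooled covariance in class $1$. Run iterated Tikhonov regularisation (Engl, Hanke and Neubauer, 1996):
$$
\hat w^{(0)}=0,\qquad\hat w^{(i)}=(\hat K+\rho)^{-1}(\hat\theta+\rho\hat w^{(i-1)}),\qquad i\le i_0=\lceil\kappa/\alpha\rceil .
$$
Call the last iterate $\hat w_J$. Put $h_0=\hat w_{J_0}$ and $h_\ell=\hat w_{J_\ell}-\hat w_{J_{\ell-1}}$ for $1\le\ell\le k$.

**S2. Calibration.** Split $n$ further pairs from class $1$ into $\lceil32\log(8/\eta)\rceil$ equal blocks, discarding any remainder. In each block compute the mean $\bar{\mathsf X}$ and the pooled covariance $\bar K$, with $M=M_{J_k}$. Let $\hat\mu_\ell$, for $\ell\le k$, and $\hat\Sigma_{\ell\ell'}$, for $\ell+\ell'\le k$, be the medians over blocks of $\langle h_\ell,\bar{\mathsf X}\rangle$ and $\langle h_\ell,\bar Kh_{\ell'}\rangle$. With $\xi_\ell(x)=\langle h_\ell,x\rangle-\hat\mu_\ell$ and $\hat c=\hat\Sigma_{00}^{-1/2}\sum_{\ell=0}^k\hat\Sigma_{0\ell}$, define
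$$
Z(x)=\frac{\xi_0(x)}{\hat\Sigma_{00}^{1/2}},\qquad S_x(u)=\frac1{\hat c}\sum_{\ell=1}^k\Big\{\xi_\ell(x)-\frac{\hat\Sigma_{0\ell}}{\hat\Sigma_{00}}\xi_0(x)\Big\}u^\ell,
$$
$$
\hat\Omega(u)=\frac1{\hat c^2}\sum_{\ell,\ell'\ge1,\ \ell+\ell'\le k}\Big(\hat\Sigma_{\ell\ell'}-\frac{\hat\Sigma_{0\ell}\hat\Sigma_{0\ell'}}{\hat\Sigma_{00}}\Big)u^{\ell+\ell'},\qquad\hat\Delta=\hat c\,\{1+\hat\Omega(1)\}^{1/2}.
$$

**S3. Output.** Compute $\hat\tau$ and $\hat t_a$ as in Section 2.2, using the empirical cell frequencies, the $\hat\Delta_a$, and the tolerance $(\delta-C_1\omega)_+$. In group $a$, put $z=\hat t_a\{1+\hat\Omega(1)\}^{1/2}$ and, for a polynomial $S$,
$$
g(S)=\Phi(\hat t_a)+\mathcal T\Big[\Phi\{z+S(u)\}-\Phi\Big(\frac z{\{1+\hat\Omega(u)\}^{1/2}}\Big)\Big].\tag{4}
$$
Output $\hat f(x,a)=1\{\Phi(-Z(x))\le g(S_x)\}$. If any step is undefined, output $\hat f\equiv0$.

The function $g$ is a polynomial in the $k$ coefficients of $S$. For $k=0$, the output is the linear rule $1\{Z(x)+\hat t_a\ge0\}$.

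## 3 Theoretical properties

Fix $\alpha>1$, $\beta>(\alpha+1)/2$, $C_0\ge4$ and $q>0$. The following conditions are imposed for all $a,y$.

**Assumption 1** (Class probabilities). $\pi_{a,y}\ge1/C_0$.

**Assumption 2** (Gaussian processes). The difference $\theta_a$ lies in the range of $K_a^{1/2}$, $\Delta_a\ge1/C_0$, and for all $j$,
$$
C_0^{-1}j^{-\alpha}\le\lambda_{a,j}\le C_0j^{-\alpha},\qquad|\langle\theta_a,\phi_{a,j}\rangle|\le C_0j^{-\beta}.
$$

**Assumption 3** (Imposed only if $m<\infty$). The paths are continuous, $\mathbb E_{a,y}\|X\|_\infty\le C_0$, $\sigma\le C_0$, and $\|Q_MK_aQ_M\|\le C_0M^{-\alpha}$ for all $M$.

Assumptions 1 and 2 are those of HXLY, except that the spacing condition of Hall and Horowitz (2007) is replaced by its consequence $\lambda_{a,j}\asymp j^{-\alpha}$. Assumption 3 is a smoothness condition on the paths. It does not require the $e_j$ to be eigenfunctions; for example, Brownian motion satisfies it with $\alpha=2$.

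Throughout, $N\ge C$ and $N^{-q}\le\eta\le1/10$. For a sufficiently small constant $c_*$, let
$$
J_*=\max\{J:\Psi(J)\le c_*N\}.\tag{5}
$$

**Theorem 1** (Fairness and excess risk). *Suppose Assumptions 1–3 hold and $C_1$ is a sufficiently large constant. Let $(\log N)^{8/\kappa}\le J_0\le J_k\le J_*$, with $k=0$ if $\kappa\ge\alpha$. Then $\omega\lesssim\delta_N+J_k^{-\kappa}$ and, for every $\delta\ge0$, with probability at least $1-\eta$,*
$$
|{\rm DO}(\hat f)|\le\delta\vee C_1\omega,\qquad d_E(\hat f)\lesssim J_k^{-\kappa},\qquad|R(\hat f)-R(f^\star)|\lesssim J_k^{-\kappa}+|\tau^\star|\delta_N .
$$

Let $L_N=\log N$ if $\kappa=\alpha$, and $L_N=1$ otherwise. Define
$$
r_{N,m}=N^{-\frac\kappa{\kappa+1}}+(Nm)^{-\frac\kappa{\kappa+\alpha+1}}+(Nm^2/L_N)^{-\frac\kappa{2\alpha+1}}.\tag{6}
$$

**Corollary 2.** *We have $J_*^{-\kappa}\asymp r_{N,m}$. Hence, for $k=0$ and $J_0=J_*$, with probability at least $1-\eta$,*
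$$
|{\rm DO}(\hat f)|\le\delta\vee C_1V_{J_*}\delta_N,\qquad d_E(\hat f)\lesssim r_{N,m},\qquad|R(\hat f)-R(f^\star)|\lesssim r_{N,m}+|\tau^\star|\delta_N .
$$

For $m=\infty$ we have $V_{J_*}=1$, and Corollary 2 compares directly with Corollary 6 of HXLY. The bound on $d_E$ improves polynomially whenever $\beta<(3\alpha+2)/2$. For $\alpha=\beta=2$, one of their simulation settings, it improves from $N^{-1/6}$ to $N^{-1/2}$.

To state optimality, let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. Call a procedure *fair* if $\mathbb P\{|{\rm DO}(\hat f)|\le\delta\}\ge1-\eta$ for every law in $\mathcal P$. For $\bar\tau\in[0,1]$, let $\mathcal M$ be the infimum of those $x$ for which some fair procedure satisfies
$$
\mathbb P\{R(\hat f)-R(f^\star)\le x\}\ge1-\eta\quad\text{for every law in $\mathcal P$ with }|\tau^\star|\le\bar\tau .
$$
Define $\mathcal M_{\rm lin}$ in the same way, allowing only outputs of the form $F_a(\langle w_a,x\rangle)$. Here $w_a\in L^2$ and the measurable function $F_a:\mathbb R\to[0,1]$ may depend on the data arbitrarily.

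Put $\gamma=\kappa/(\alpha-\kappa)$ if $\kappa<\alpha$. Terms with exponent $-\gamma$ are read as zero if $\kappa\ge\alpha$ or $m=\infty$. Put $\chi=1+(\log N)^{8\alpha/\kappa}/m$ if $\kappa\le\alpha$, and $\chi=1$ otherwise.

**Theorem 3** (Minimax rates). *Let $C_0$ exceed a constant depending on $\alpha$ and $\beta$, and let $0\le\delta\le1/2$.*

*(a) For every procedure, some law in $\mathcal P$ with $\tau^\star=0$ gives $\mathbb P\{d_E(\hat f)\ge c\,r_{N,m}\}\ge1/3$.*

*(b) If $\delta\le c\,\delta_N$, then $\mathcal M\asymp1$.*

*(c) If $\delta\ge C\chi\delta_N$, then*
$$
r_{N,m}+\bar\tau\delta_N+\Big(\frac{m\delta^2}{\delta_N^2}\Big)^{-\gamma}\ \lesssim\ \mathcal M\ \lesssim\ r_{N,m}+\bar\tau\delta_N+\Big(\frac{m\delta^2}{\chi\delta_N^2}\Big)^{-\gamma}.
$$

*(d) If $\delta\ge C\chi\delta_N$, then*
$$
\mathcal M_{\rm lin}\ \asymp\ r_{N,m}+\bar\tau\delta_N+\Big(\frac{m\delta}{\delta_N}\Big)^{-\gamma}.
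$$

*Algorithm 1 attains the upper bounds in (c) and (d). The lower bounds there hold for all $\delta\ge c\,\delta_N$.*

For fixed $\delta>0$, Corollary 2 and Theorem 3 give $\mathcal M\asymp\mathcal M_{\rm lin}\asymp r_{N,m}+\bar\tau\delta_N$ for every $m$. Sparsity then slows estimation but leaves the price of fairness unchanged.

Tight tolerances behave differently when $\kappa<\alpha$. If $m$ is bounded, no fair procedure is uniformly consistent at $\delta\asymp\delta_N$, whereas a large multiple of $\delta_N$ suffices for complete curves. For an example of the gap between (c) and (d), take $\alpha=\beta=2$, fix $m$ and $\eta$, and let $\delta=N^{-2/5}$. The minimax rate is $N^{-1/5}$ up to logarithms, while the best linear-score rule has rate $N^{-1/10}$.

## 4 Conclusion

Under sparse sampling, guaranteeing the fairness of a rule can be harder than estimating the best rule. An optimal procedure must then leave the family to which the fair Bayes classifier belongs.

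Several questions remain. We have not removed the factor $\chi$, which matters only when $m$ is at most polylogarithmic and $\delta$ is small. The tuning uses $\alpha$, $\beta$ and $C_0$. We do not treat demographic disparity, for which (4) would have to handle both classes at once, or the other bilinear measures allowed in the conditional Theorem 5 of HXLY. Finally, a discretely observed test curve would require a different benchmark.

# Appendices

Appendix A concerns the oracle rule and Appendix B the estimated directions. Upper bounds are proved in Appendix C and lower bounds in Appendix D. The external results (E1)–(E5) are stated in Appendix E. We repeatedly use two consequences of (5): $N^c\le J_*\le N^{1/(\kappa+1)}$, and $NJ/\Psi(J)\ge J_*$ for $J\le J_*$.

## A Proofs for the fair Bayes optimal classifier

Assumption 2 gives $\Delta_a\asymp1$.

**Lemma 4.** *On the set where $\pi_{a,y}\ge c$, $c\le\Delta_a\le C$ and $\delta\ge0$, we have $|t_a^\star|\lesssim1$ and $p_a(\tau^\star)\gtrsim1$. Moreover, $(\tau^\star,t_0^\star,t_1^\star)$ is a Lipschitz function of $(\pi,\Delta,\delta)$.*

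*Proof.* If $\tau^\star>0$, then $D(\tau^\star)\ge0$, so $t_1(0)\ge t_1^\star\ge t_0^\star\ge t_0(0)$. If $\tau^\star<0$, these inequalities are reversed. Thus the $t_a^\star$ are bounded, and (1) gives $p_a(\tau^\star)\gtrsim1$.

Consequently, on a neighbourhood of $\tau^\star$ of fixed radius, $D'\le-c$, and $D$ and $t_a$ are Lipschitz in all arguments. The decreasing function $D(\tau)-\delta\,{\rm sign}(\tau)$ changes sign at $\tau^\star$. For $0<x\le c$, it is at most $-cx$ at $\tau^\star+x$ and at least $cx$ at $\tau^\star-x$. A small parameter change of size $h$ alters it by $O(h)$, and so moves the sign change by $O(h)$. ∎

By (3) and Lemma 4,
$$
\mathbb E_{a,1}\big[|f-f^\star|\,(|U_a+t_a^\star|\wedge1)\big]\lesssim d_E(f).\tag{7}
$$

**Lemma 5.** *Let $s=\|K_a^{1/2}w\|>0$ and $f(x,a)=1\{\langle w,x-\mu_{a,1}\rangle/s+t\ge0\}$. The contribution of group $a$ to $d_E(f)$ is $O\{\|K_a^{1/2}w-\nu_a\|^2+(t-t_a^\star)^2\}$.*

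*Proof.* Put $\mathcal L(t,d)=\pi_{a,0}\Phi(t-d)-p_a(\tau^\star)\Phi(t)$. The contribution equals $\mathcal L(t,d)-\mathcal L(t_a^\star,\Delta_a)$ with $d=\langle w,\theta_a\rangle/s$. We have
$$
\Delta_a-d=\tfrac12\Delta_a\|K_a^{1/2}w/s-\nu_a/\Delta_a\|^2\lesssim\|K_a^{1/2}w-\nu_a\|^2 .
$$
The claim follows because $\mathcal L$ has bounded first and second derivatives and $t_a^\star$ minimises $\mathcal L(\cdot,\Delta_a)$. ∎

**Lemma 6.** *Under $P_{a,1}$, let $Z$ be standard normal and jointly Gaussian with $U_a$, with ${\rm corr}(Z,U_a)^2\le1-c$. Then $\mathbb E_{a,1}[|f-f^\star|e^{2|Z|}]\lesssim d_E(f)^{1/2}$.*

*Proof.* Put $G=|U_a+t_a^\star|\wedge1$ and $\Theta=e^{2|Z|}$. Given $Z$, the variable $U_a$ has a bounded density, so $\mathbb P(G\le y\mid Z)\lesssim y$. For $x>0$, (7) gives
$$
\mathbb E[|f-f^\star|\Theta]\le x^{-1}\mathbb E[|f-f^\star|G]+\mathbb E[\Theta1\{G\le x\Theta\}]\lesssim x^{-1}d_E(f)+x .
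$$
Optimise over $x$. ∎

## B Proofs for estimation of the discriminant direction

By Hoeffding's inequality, every cell has at least $4n$ subjects except with probability $4e^{-cN}$. We condition on labels with this property, fix a group and drop its index. Write $P=P_M$, $Q=Q_M$ and $\Gamma=PKP+P/m$. If $m=\infty$, put $\Gamma=K$.

**Lemma 7.** *We have ${\rm cov}(\mathsf X)\preceq C\Gamma$, and ${\rm var}\langle\mathsf D,B\mathsf D'\rangle\lesssim\|\Gamma^{1/2}B\Gamma^{1/2}\|_{\rm HS}^2$ for every bounded operator $B$. If $m<\infty$, then $(\mathbb E\|\mathsf X-PX\|^p)^{1/p}\le C_p(M/m)^{1/2}$ for every $p\ge2$.*

*Proof.* Let $m<\infty$. Given $X$, the errors $\mathsf X-PX$ and $\mathsf X'-PX$ are independent and centred, with covariance at most $(\|X\|_\infty^2+\sigma^2)P/m'$. Each moment of $\|X\|_\infty$ is bounded, by the equivalence of moments of Gaussian norms. This proves the first claim.

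Write $\mathsf D=x+\zeta$ and $\mathsf D'=x+\zeta'$, where $x\sim N(0,PKP)$ and $\zeta,\zeta'$ are the sampling errors. With $\tilde K=PKP$, the Gaussian variance formula and conditioning on the curves give
$$
{\rm var}\langle x,Bx\rangle\le2\|\tilde K^{1/2}B\tilde K^{1/2}\|_{\rm HS}^2,\qquad\mathbb E\langle x,B\zeta'\rangle^2\lesssim\frac{\|\tilde K^{1/2}BP\|_{\rm HS}^2}m,\qquad\mathbb E\langle\zeta,B\zeta'\rangle^2\lesssim\frac{\|PBP\|_{\rm HS}^2}{m^2}.
$$
The term $\langle\zeta,Bx\rangle$ is symmetric to the second. Summing proves the variance bound. For $m=\infty$, only the Gaussian term is present.

The last claim is the Marcinkiewicz–Zygmund inequality in Hilbert space, applied given $X$, together with $\sum_{j\le M}e_j^2\le2M$. ∎

**Proposition 8.** *With probability at least $1-N^{-q-1}$, simultaneously for all $J\le J_*$,*
$$
\|K^{1/2}\hat w_J-\nu\|\lesssim J^{-\kappa/2},\qquad\text{and, if }m<\infty,\quad\|\hat w_J\|^2\lesssim W_J .
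$$

*Proof.* Fix $J$, and write $H=H_J$, $V=V_J$ and $G=K+\rho$. Each exceptional event below has probability smaller than any fixed power of $N^{-1}$, so a union bound over $J$ is allowed. Note that ${\rm tr}(KG^{-1})\lesssim J$.

**Step 1: population iterates.** Let $w^{(0)}=0$ and $w^{(i)}=G^{-1}(\theta+\rho w^{(i-1)})$. Then
$$
\nu-K^{1/2}w^{(i)}=(\rho G^{-1})^i\nu,\qquad|\langle w^{(i)},\phi_j\rangle|\le i\,|\langle\theta,\phi_j\rangle|/(\lambda_j+\rho).
$$
We have $\langle\nu,\phi_j\rangle^2\lesssim j^{-\kappa-1}$ and $2\alpha i_0>\kappa$. Splitting the sums at $j=J$ gives, for $i\le i_0$,
$$
\|\nu-K^{1/2}w^{(i_0)}\|\lesssim J^{-\kappa/2},\quad\|G^{1/2}w^{(i)}\|\lesssim1,\quad\|w^{(i)}\|^2\lesssim W_J,\quad\Xi:=\|\rho G^{-1}\nu\|\lesssim J^{-(\kappa\wedge\alpha)/2}.\tag{8}
$$

Put $E=\hat K-K$, $\epsilon=\|G^{-1/2}EG^{-1/2}\|$, $d_i=\hat w^{(i)}-w^{(i)}$ and $y_i=\hat\theta-\theta-Ew^{(i)}$. Then $(G+E)d_i=y_i+\rho d_{i-1}$. If $\epsilon\le1/2$, it follows that
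$$
\begin{aligned}
\|G^{1/2}d_i\|&\le2\|G^{-1/2}y_i\|+2\|G^{1/2}d_{i-1}\|,\\
\|K^{1/2}d_i\|&\le\|K^{1/2}G^{-1}y_i\|+\|K^{1/2}d_{i-1}\|+\epsilon\|G^{1/2}d_i\|.
\end{aligned}\tag{9}
$$

If $m=\infty$, then (E1) and Gaussian concentration give
$$
\epsilon+\|G^{-1/2}(\hat\theta-\theta)\|\lesssim(J_*/N)^{1/2}\le J_*^{-\kappa/2}
$$
except with probability $2e^{-J_*}$. By (8), $\|G^{-1/2}y_i\|\lesssim J^{-\kappa/2}$, and the first line of (9) finishes the proof. Assume $m<\infty$ from now on.

**Step 2: projection bias.** Let $b=\rho^{-1/2}\|K^{1/2}Q\|$. Assumption 3 gives $b^2\le C_0J/M\le1/200$. Since $K-PKP=QK+KQ-QKQ$ and $PKP\preceq2K+2QKQ$,
$$
\|G^{-1/2}(K-PKP)G^{-1/2}\|\le3b,\qquad PKP\preceq2G,\qquad\Gamma\preceq2HG.\tag{10}
$$
Also $\mathbb E\hat K=PKP$ and $\mathbb E\hat\theta=P\theta$, so
$$
\mathbb Ey_i=-QK^{1/2}(\nu-K^{1/2}w^{(i)})+PK^{1/2}(K^{1/2}QK^{1/2})K^{-1/2}w^{(i)} .
$$
For $i\ge1$ we have $\|\nu-K^{1/2}w^{(i)}\|\le\Xi$ and $\rho\|K^{-1/2}w^{(i)}\|\le i\Xi$. Moreover $\|K^{1/2}QK^{1/2}\|=b^2\rho$, and $\Xi\lesssim(M/J)J^{-\kappa/2}$ by the choice of $M$. Therefore
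$$
\|G^{-1/2}\mathbb Ey_i\|\lesssim b\,\Xi\lesssim(M/J)^{1/2}J^{-\kappa/2},\qquad\|K^{1/2}G^{-1}\mathbb Ey_i\|\lesssim b^2\Xi\lesssim J^{-\kappa/2}.\tag{11}
$$

**Step 3: operator norm.** We have $M\le M^2/J\asymp J^{1+(\kappa-\alpha)_+}\lesssim N^{1-c}$. Also $H+\log^2M\lesssim J^{\kappa\wedge\alpha}V$ and $\log^4M\lesssim J^{\kappa\wedge\alpha}$. Hence
$$
(H+\log^2M)^2M^2/J\lesssim\Psi(J).\tag{12}
$$
Let $B_1,\dots,B_n$ be the independent copies of $G^{-1/2}(\mathsf D\otimes\mathsf D')G^{-1/2}$ in the training sample. They act on a fixed $M$-dimensional space. Lemma 7 and (10) give
$$
\|\mathbb EB_1\|\le2,\qquad{\rm var}\langle B_1,B\rangle_{\rm HS}\lesssim H^2\|B\|_{\rm HS}^2,\qquad(\mathbb E\|B_1\|_{\rm HS}^p)^{1/p}\le C_pMH .
$$
In particular, $\|\mathbb EB_1B_1^*\|+\|\mathbb EB_1^*B_1\|\lesssim MH^2$ and $\mathbb E\langle B_1,B\rangle_{\rm HS}^2\lesssim(H^2+M)\|B\|_{\rm HS}^2$.

Let $\sigma_B$ and $v_B$ be the parameters in (E2). Apply (E3) to the sums defining them, using $\mathbb E\max_i\|B_i\|_{\rm HS}^2\le C_p^2n^{2/p}M^2H^2$ with $p$ large. Since $M\lesssim N^{1-c}$, this gives
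$$
\mathbb E\sigma_B^2+\log^3(2M)\,\mathbb Ev_B^2\lesssim nM(H^2+\log^3M).
$$
Put $\epsilon_1=\|n^{-1}\sum_i(B_i-\mathbb EB_i)\|$. Gaussian symmetrisation, (E2) and (12) yield
$$
\mathbb E\epsilon_1\lesssim(H+\log^2M)(M/n)^{1/2}\lesssim(c_*J/M)^{1/2},
$$
with constants independent of $c_*$. Choose $c_*$ so that $2\mathbb E\epsilon_1\le x:=(J/M)^{1/2}/8$.

Now apply (E4). The weak variance is $O(H^2)$, since the dual of the operator norm dominates the Hilbert–Schmidt norm. By (12),
$$
nx^2/H^2\gtrsim NJ/\Psi(J)\ge J_*,\qquad\{MH/(nx)\}^2\lesssim M/N\lesssim N^{-c}.
$$
Taking $p$ large gives $\epsilon_1\le2x$ outside an exceptional event. Together with (10), this shows that $\epsilon\le1/2$ and $\epsilon\lesssim(J/M)^{1/2}$.

**Step 4: residuals.** By (8) and (10), $\langle w^{(i)},\Gamma w^{(i)}\rangle\lesssim V$. By Lemma 7, $y_i-\mathbb Ey_i$ is an average of $n$ independent, identically distributed vectors in the range of $P$, each with covariance at most $CV\Gamma\preceq CHVG$. Taking traces,
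$$
\mathbb E\|G^{-1/2}(y_i-\mathbb Ey_i)\|^2\lesssim\frac{MHV}N\lesssim\frac MJJ^{-\kappa},\qquad\mathbb E\|K^{1/2}G^{-1}(y_i-\mathbb Ey_i)\|^2\lesssim\frac{JHV}N\lesssim J^{-\kappa}.
$$
In either norm, a summand has weak variance $O(HV)$. Its $L^p$ norm is $O(M\sqrt{HV})$, because those of $\|G^{-1/2}\mathsf D\|$ and $\langle\mathsf D',w^{(i)}\rangle$ are $O(\sqrt{MH})$ and $O(\sqrt{MV})$. For $x=J^{-\kappa/2}$,
$$
nx^2/(HV)\gtrsim J_*,\qquad M^2HV/(nx)^2\lesssim M^2/(JN)\lesssim N^{-c}.
$$
Thus (E4) shows that, outside an exceptional event, the final bounds in (11) hold with $y_i$ in place of $\mathbb Ey_i$.

The first line of (9) now gives $\|G^{1/2}d_i\|\lesssim(M/J)^{1/2}J^{-\kappa/2}$, and the second gives $\|K^{1/2}d_i\|\lesssim J^{-\kappa/2}$. Finally, $\|d_i\|^2\lesssim(M/J)J^{\alpha-\kappa}\lesssim W_J$. Combine these bounds with (8). ∎

## C Proofs for fairness and excess risk control

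For a polynomial $S(u)=\sum_\ell S_\ell u^\ell$, put $\|S\|_1=\sum|S_\ell|$ and $\|S\|_*=\sum2^{\ell\kappa/2}|S_\ell|$. Both norms are submultiplicative.

**Lemma 9.** *Let $F$ be analytic and bounded by $C$ on $\{|\zeta|\le1/2\}$. Let $S,S'$ have degree at most $k$, no constant term, and $\|S\|_*\vee\|S'\|_*\le1/4$. Then*
$$
|\mathcal TF(S)-\mathcal TF(S')|\lesssim\|S-S'\|_1,\qquad|\mathcal TF(S)-F(S(1))|\lesssim2^{-k\kappa/2}\|S\|_*^2 .
$$

*Proof.* The Taylor coefficients satisfy $|F_j|\le C2^j$. The first bound follows from $\|S^j-S'^j\|_1\le j4^{1-j}\|S-S'\|_1$. For the second, $\mathcal T(S^j)=S(1)^j$ when $j\le1$. When $j\ge2$, the moduli of the omitted coefficients of $S^j$ sum to at most $2^{-k\kappa/2}\|S\|_*^j$. ∎

### C.1 Proof of Theorem 1

Write $J=J_k$ and $\varepsilon=J_0^{-\kappa/4}\le(\log N)^{-2}$. Then $2^{-k\kappa/2}\varepsilon^2=J^{-\kappa/2}$ and $k\lesssim\log N$.

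**Step 1: the size of $\omega$.** We have $\omega\le\delta_N\{1+(k+1)^2W_J/m\}$, which is $O(\delta_N)$ if $\kappa>\alpha$. If $\kappa\le\alpha$, then $N\ge J_*^{\kappa+\alpha+1}W_{J_*}/m^2$ and $W_{J_*}\lesssim J_*^{\alpha-\kappa}\log N$. Hence
$$
(J^\kappa\delta_NW_J/m)^2\le(J_*^\kappa\delta_NW_{J_*}/m)^2\lesssim(\log N)^2/J_* .
$$
Also $J^\kappa\delta_N^2\lesssim(\log N)/J_*$. In all cases, therefore,
$$
\omega\lesssim\delta_N+J^{-\kappa},\qquad\omega\le N^{-c}J^{-\kappa/2},\qquad2^{k\kappa/2}\omega\le N^{-c}\varepsilon^2.\tag{13}
$$

**Step 2: calibration error.** Fix a group and condition on training data satisfying Proposition 8. Put $\mu_\ell=\langle h_\ell,\mu_{a,1}\rangle$, $\Sigma_{\ell\ell'}=\langle h_\ell,Kh_{\ell'}\rangle$ and $g_\ell=\|\Gamma^{1/2}h_\ell\|$, where $M=M_J$. Then
$$
\Sigma_{00}\asymp1,\qquad\Sigma_{\ell\ell}^{1/2}\lesssim2^{-\ell\kappa/2}\varepsilon^2\ \ (\ell\ge1),\qquad g_\ell\lesssim2^{-\ell\kappa/2}+2^{\ell(\alpha-\kappa)/2}(W_{J_0}/m)^{1/2}.
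$$
Recall that $k\ge1$ only if $\kappa<\alpha$, in which case $W_j\asymp j^{\alpha-\kappa}$. Summing geometric series gives
$$
\sum_{\ell\le k}g_\ell+\sum_{\ell+\ell'\le k}g_\ell g_{\ell'}\lesssim1+(W_J/m)^{1/2}+(k+1)(W_{J_0}W_J)^{1/2}/m\lesssim\omega/\delta_N .
$$
Each block contains order $\delta_N^{-2}$ pairs. By Lemma 7, its vector of unbiased estimates has expected $\ell_1$ error at most $C\omega$.

We use the median argument of Minsker (2015). Call a block good if its error is at most $8C\omega$. By the inequalities of Markov and Hoeffding, at least three quarters of the blocks are good, except with probability $\eta/8$. In each coordinate, at least a quarter of all blocks are then good and err by at least as much as the median. Summing over coordinates,
$$
\sum_{\ell\le k}|\hat\mu_\ell-\mu_\ell|+\sum_{\ell+\ell'\le k}|\hat\Sigma_{\ell\ell'}-\Sigma_{\ell\ell'}|\lesssim\omega.\tag{14}
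$$
Also $\max|\hat\pi_{a,y}-\pi_{a,y}|\lesssim\delta_N$ except with probability $\eta/4$. All the events used so far hold together, for both groups, with probability at least $1-\eta$. Fix such data. In Steps 3–5, probabilities refer to a new curve $X\sim P_{a,1}$.

**Step 3: the law of the scores.** By (14), $\hat c\asymp1$. Let $\tilde Z$ be the exact standardisation of $Z$. Gaussian regression on $\tilde Z$ gives
$$
Z=\mu_Z+s_Z\tilde Z,\qquad S_X=S^\circ+\mu_S+b\tilde Z .
$$
Here $\mu_S$ and $b$ are deterministic polynomials, and $S^\circ$ is a centred Gaussian polynomial independent of $\tilde Z$. Explicitly,
$$
b_\ell=\frac{\Sigma_{0\ell}-\hat\Sigma_{0\ell}\Sigma_{00}/\hat\Sigma_{00}}{\hat c\,\Sigma_{00}^{1/2}},\qquad\Omega(u):={\rm var}\,S^\circ(u)=\frac1{\hat c^2}\sum_{\ell,\ell'=1}^k\Big(\Sigma_{\ell\ell'}-\frac{\Sigma_{0\ell}\Sigma_{0\ell'}}{\Sigma_{00}}\Big)u^{\ell+\ell'} .
$$
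Let $\Omega_k$ be the part of $\Omega$ of degree at most $k$. From (14) and $\sum_\ell|\Sigma_{0\ell}|\lesssim1$,
$$
|\mu_Z|+|s_Z-1|+\|\mu_S\|_1+\|b\|_1+\|\hat\Omega-\Omega_k\|_1\lesssim\omega.\tag{15}
$$

Each $2^{\ell\kappa/2}S_\ell^\circ$ has standard deviation $O(\varepsilon^2)$. Hence $\|S^\circ\|_*$ has sub-Gaussian norm $O(k\varepsilon^2)=O(\varepsilon/\log N)$, and $\|\Omega\|_*\lesssim k^2\varepsilon^4\lesssim\varepsilon^2$. By (13) and (15),
$$
\|\hat\Omega\|_*\lesssim\varepsilon^2,\qquad|\hat\Omega(1)-\Omega(1)|\lesssim\omega+2^{-k\kappa/2}\|\Omega\|_*\lesssim J^{-\kappa/2}.
$$
The event $\mathcal G=\{\|S^\circ\|_*\le\varepsilon,\ |\tilde Z|\le\log N\}$ has probability at least $1-N^{-2}$. On it, $\|S_X\|_*\le2\varepsilon$.

Let $s=\|K^{1/2}\hat w_J\|$ and $\hat U=\langle\hat w_J,X-\mu_{a,1}\rangle/s$. The definition of $\hat c$ gives
$$
Z+S_X(1)=\hat c^{-1}\sum_{\ell=0}^k\xi_\ell=(s/\hat c)\hat U+O(\omega),\tag{16}
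$$
with a deterministic remainder. Taking variances, $s^2/\hat c^2=1+\Omega(1)+O(\omega)$. Therefore $\hat\Delta=s+O(J^{-\kappa/2})=\Delta_a+O(J^{-\kappa/2})$. By Lemma 4, $\hat t_a$ and $z$ are bounded uniformly in the tolerance used in S3, and
$$
|\hat\tau-\tau^\star|+\max_a|\hat t_a-t_a^\star|\lesssim J^{-\kappa/2}.\tag{17}
$$
Apply Lemma 9 to $F_1(\zeta)=\Phi(z+\zeta)$ and $F_2(\zeta)=\Phi(z/\sqrt{1+\zeta})$. Since $F_2(\hat\Omega(1))=\Phi(\hat t_a)$,
$$
g(S)=\Phi\{z+S(1)\}+O(J^{-\kappa/2})\in[c,1-c]\qquad\text{whenever }\|S\|_*\le2\varepsilon.\tag{18}
$$

**Step 4: the true positive rate.** Let $f^\circ=1\{\Phi(-\tilde Z)\le g(S^\circ)\}$. On $\mathcal G$, Lemma 9, (15) and (18) show that $\hat f\ne f^\circ$ only if
$$
|\tilde Z+\Phi^{-1}(g(S^\circ))|\lesssim\omega(1+|\tilde Z|).
$$
This forces $|\tilde Z|\lesssim1$, and so has probability $O(\omega)$ by independence. Since $\Phi(-\tilde Z)$ is uniform,
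$$
\mathbb E_{a,1}\hat f=\mathbb E[g(S^\circ)1\{\|S^\circ\|_*\le\varepsilon\}]+O(\omega).
$$
The function $F_1$ is entire, with $|F_1(\zeta)|\le Ce^{C|\zeta|^2}$. Cauchy's estimate on the circle of radius $2\|S\|_1$ gives $|g(S)|\le Ce^{C\|S\|_1^2}$. Thus $\mathbb Eg(S^\circ)^2\lesssim1$, and removing the indicator costs $O(1/N)$.

For real $u$ we have $\mathbb E\Phi\{z+S^\circ(u)\}=F_2(\Omega(u))$. All derivatives of $\Phi$ are bounded, so this identity can be differentiated under the expectation at $u=0$. Consequently,
$$
\mathbb E\,\mathcal TF_1(S^\circ)=\mathcal TF_2(\Omega)=\mathcal TF_2(\Omega_k)=\mathcal TF_2(\hat\Omega)+O(\omega).
$$
The middle equality is where the covariances with $\ell+\ell'>k$ drop out. By (4),
$$
|\mathbb E_{a,1}\hat f-\Phi(\hat t_a)|\le C\omega,\tag{19}
$$
with $C$ independent of $C_1$. Choose $C_1\ge2C$. Then $|{\rm DO}(\hat f)|\le(\delta-C_1\omega)_++C_1\omega=\delta\vee C_1\omega$.

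**Step 5: excess risk.** Note that $z=\hat t_a\hat\Delta/\hat c$. By (16)–(18), on $\mathcal G$ the classifier lies between the two rules $f_\pm=1\{\hat U+t_a^\star\pm CJ^{-\kappa/2}\ge0\}$. Hence
$$
|\hat f-f^\star|\le|f_--f^\star|+|f_+-f^\star|+1_{\mathcal G^c}.
$$
Insert this in (3). Lemma 5 and Proposition 8 bound the first two contributions by $CJ^{-\kappa}$. The Cauchy–Schwarz inequality bounds the third by $C/N$. Thus $d_E(\hat f)\lesssim J^{-\kappa}$.

If $\hat\tau\tau^\star>0$, the fitted and true constraints are active on the same side, so (19) gives $|{\rm DO}(\hat f)-{\rm DO}(f^\star)|\lesssim\omega$. Otherwise, (17) and (19) bound both $|\tau^\star|$ and $|{\rm DO}(\hat f)-{\rm DO}(f^\star)|$ by $CJ^{-\kappa/2}$. In either case, (2), (13) and $|\tau^\star|\le1$ give the last claim. ∎

### C.2 Proof of Corollary 2 and the upper bounds in Theorem 3

We have
$$
\Psi(J)\asymp J^{\kappa+1}+J^{\kappa+\alpha+1}/m+J^{\kappa+\alpha+1}W_J/m^2 .
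$$
The last term is of order $J^{2\alpha+1}/m^2$ if $\kappa<\alpha$, and $J^{2\alpha+1}\log(2J)/m^2$ if $\kappa=\alpha$. If $\kappa>\alpha$, both it and $J^{2\alpha+1}/m^2$ are dominated by the second term. Since $\log J_*\asymp\log N$, solving (5) gives $J_*^{-\kappa}\asymp r_{N,m}$. This proves Corollary 2.

Let $\delta\ge C\chi\delta_N$. If $\kappa\ge\alpha$ or $m=\infty$, then $V_{J_*}\lesssim\chi$, and Corollary 2 gives both upper bounds. Otherwise put $J_-=\lceil(\log N)^{8/\kappa}\rceil$. For every $k\lesssim\log N$ we have $1+(k+1)^2W_{J_-}/m\lesssim\chi$.

For (d), take $k=0$ and the largest $J_0\le J_*$ with $C_1V_{J_0}\delta_N\le\delta$. Then $J_0\ge J_-$. Either $J_0=J_*$, or maximality gives $J_0^{\alpha-\kappa}\gtrsim m\delta/\delta_N$.

For (c), take $J_0=J_-$ and the largest $k$ with $J_k\le J_*$ and $C_1\omega\le\delta$; the value $k=0$ qualifies. Either $2J_k>J_*$, or $\delta^2\lesssim\delta_N^2\chi V_{2J_k}$. The latter implies $J_k^{\alpha-\kappa}\gtrsim m\delta^2/(\chi\delta_N^2)$.

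In both cases, Theorem 1 gives fairness and the stated rate. ∎

## D Proofs of the lower bounds

Take $\sigma=1$ and $\Lambda=\sum_jj^{-\alpha}e_j\otimes e_j$. Every covariance below lies between $\Lambda/2$ and $2\Lambda$, and differs from $\Lambda$ in finitely many coordinates. Every mean is continuous and uniformly bounded. Since $\alpha>1$, the kernel of $\Lambda$ is Hölder continuous, so its process has continuous paths. The Sudakov–Fernique inequality then bounds $\mathbb E\|X\|_\infty$ uniformly. Thus Assumption 3 and the eigenvalue bounds hold for large $C_0$.

The laws compared below differ only in group $1$. Suppose both have covariance $\Lambda$, and each class mean differs by $0$ or $x$. The Kullback–Leibler divergence between the samples then satisfies
$$
{\rm KL}\le\tfrac N2\min\{\|\Lambda^{-1/2}x\|^2,\ m\|x\|^2\}.\tag{20}
$$
If instead $m<\infty$, the means agree, and the covariance kernels differ by $E$, then
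$$
{\rm KL}\le\tfrac N2\sum_{l,l'\le m}\mathbb E\,E(T_{1l},T_{1l'})^2.\tag{21}
$$
The first bound in (20) follows by data processing. The others follow from the Gaussian divergence formula, because given the design each observation vector has covariance at least the identity.

### D.1 The estimation rate

As in Cai and Zhang (2019), we reduce classification to an estimation problem. Let $J$ be the smallest integer with $\Psi(J)\ge N$, so that $J\asymp J_*$. For a small constant $c_0$, put
$$
\theta^\circ=\sum_{j\le J}j^{-\beta}e_j,\qquad v=J^{-1/2}\sum_{J<j\le2J}e_j,\qquad b=c_0J^{1/2-\beta}.
$$
We construct a pair $(\theta,K)$, and write $w=K^{-1}\theta$ and $w_j=\langle w,e_j\rangle$. We also construct a set $\mathcal B\subset(J,2J]$ of at least $J/4$ indices on which $|w_j|\ge c_0J^{\alpha-\beta}/8$.

For $\iota\in\{\pm1\}^{\mathcal B}$, let $F_\iota$ multiply coordinate $j\in\mathcal B$ by $\iota_j$. Under hypothesis $\iota$, group $1$ has $\mu_{1,1}=0$, $\theta_1=F_\iota\theta$ and $K_1=K_\iota:=F_\iota KF_\iota$. Group $0$ has the fixed parameters $(0,\theta,K)$, and all $\pi_{a,y}=1/4$. Then $\Delta_0=\Delta_1=\Delta$ does not depend on $\iota$, $\tau^\star=0$, and $t_a^\star=\Delta/2$.

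**Case 1: $W_J\le m$.** Take $K=\Lambda$, $\theta=\theta^\circ+bv$ and $\mathcal B=(J,2J]$. By (20), neighbouring hypotheses have
$$
{\rm KL}\lesssim c_0^2NJ^{-2\beta}(J^\alpha\wedge m)\lesssim c_0^2N/\Psi(J)\le c_0^2 .
$$

**Case 2: $W_J>m$.** Take $\theta=\theta^\circ$, $u=\Lambda^{-2}\theta/\|\Lambda^{-2}\theta\|$ and $p=\langle u,\theta\rangle$. Since $\|\Lambda^{-1}\theta\|^2=W_J$,
$$
p/\sqrt{W_J}=\|\Lambda u\|\ge J^{-\alpha}\ge\|\Lambda v\|,\qquad b/\sqrt{W_J}\lesssim c_0J^{-\alpha}.
$$
In particular $b/p\lesssim c_0$. Let $O$ rotate $u$ towards $v$ through the acute angle $\vartheta$ with $\sin\vartheta=b/p$, fixing the orthogonal complement of $u$ and $v$. Put $K=O\Lambda O^*$.

The coefficients of $\theta$ in the eigenbasis of $K$ are the coordinates of
$$
O^*\theta=\theta-(1-\cos\vartheta)pu-bv .
$$
They are $O(j^{-\beta})$, because for $j\le J$ we have $(1-\cos\vartheta)p\langle u,e_j\rangle\le b^2j^{2\alpha-\beta}/W_J\lesssim j^{-\beta}$. So Assumption 2 holds.

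With $E=(O-{\rm Id})\Lambda$, we have $K-\Lambda=EO^*+E^*$. This operator has rank at most $4$, acts on the first $2J$ coordinates, and satisfies
$$
\|K-\Lambda\|_{\rm HS}\le4\sin\vartheta\,(\|\Lambda u\|+\|\Lambda v\|)\le8b/\sqrt{W_J}\lesssim c_0J^{-\alpha}.
$$
Hence $\Lambda/2\preceq K\preceq3\Lambda/2$ for small $c_0$.

The range of $O-{\rm Id}$ is spanned by $u$ and $v$. From $w=O\Lambda^{-1}O^*\theta$ we therefore get $w_j=-c_0J^{-\beta}(j^\alpha-x)$ on $(J,2J]$, for some $x$ not depending on $j$. The numbers $j^\alpha$ are at least $J^{\alpha-1}$ apart, so at least $J/2$ of them satisfy $|j^\alpha-x|\ge J^\alpha/8$. Discard the at most $J/4$ indices with $\|(K-\Lambda)e_j\|^2>4\|K-\Lambda\|_{\rm HS}^2/J$, and call the rest $\mathcal B$.

Flipping one sign $j\in\mathcal B$ changes the covariance by $2(e_j\otimes y+y\otimes e_j)$, for some $y$ with $\|y\|\le\|(K-\Lambda)e_j\|$. By (21), $\|e_j\|_\infty\le\sqrt2$ and $m<W_J\le J^\alpha$,
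$$
{\rm KL}\lesssim Nm^2\|y\|^2\lesssim c_0^2Nm^2J^{-2\beta}/W_J\lesssim c_0^2N/\Psi(J)\le c_0^2 .
$$

In both cases, fix $c_0$ so that neighbours are within total variation distance $1/10$.

**Separation.** Write $d_\iota$ for $d_E$ under hypothesis $\iota$, and ${\rm Ham}$ for Hamming distance. We claim that every $f$ satisfies
$$
d_\iota(f)+d_{\iota'}(f)\gtrsim J^{-\kappa-1}{\rm Ham}(\iota,\iota').\tag{22}
$$
Let $\Pi$ project onto the sum of the ranges of $\Lambda^{-1/2}(K_\iota-\Lambda)\Lambda^{-1/2}$ and its analogue for $\iota'$. Its rank is at most $8$. Put $\mathbb Q=N(0,\Lambda^{1/2}({\rm Id}-\Pi/2)\Lambda^{1/2})$. Comparing Gaussian densities on the range of $\Pi$ shows that both $N(0,K_\iota)$ and $N(0,K_{\iota'})$ dominate $3^{-4}\mathbb Q$.

Let $G_\iota=\langle F_\iota w,X\rangle/\Delta+\Delta/2$. By (7),
$$
d_\iota(f)+d_{\iota'}(f)\gtrsim\mathbb E_{\mathbb Q}\big[(|G_\iota|\wedge|G_{\iota'}|\wedge1)\,1\{G_\iota G_{\iota'}<0\}\big].
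$$
Put $G_\pm=(G_\iota\pm G_{\iota'})/2$ and $w_\pm=(F_\iota w\pm F_{\iota'}w)/2$. The variable $G_-$ is centred, and its standard deviation $\varsigma$ satisfies $J^{-\kappa-1}{\rm Ham}(\iota,\iota')\lesssim\varsigma^2\lesssim1$.

For every real $x$, $\langle w_+-xw_-,\theta^\circ\rangle=\langle w,\theta^\circ\rangle\gtrsim1$. By Cauchy–Schwarz, $\|\Lambda^{1/2}(w_+-xw_-)\|\gtrsim1$. Hence ${\rm var}(G_+\mid G_-)\asymp1$. The conditional mean of $G_+$ is bounded when $|G_-|\le2\varsigma$. The event $\{\varsigma\le|G_-|\le2\varsigma,\ |G_+|\le\varsigma/2\}$ thus has probability at least $c\varsigma$, and on it the integrand is at least $c\varsigma$. This proves (22).

Given $\hat f$, let $\hat\iota$ minimise $d_\iota(\hat f)$. By (22), $d_\iota(\hat f)\gtrsim J^{-\kappa-1}{\rm Ham}(\iota,\hat\iota)$. By (E5), some $\iota$ has $\mathbb E\,{\rm Ham}(\iota,\hat\iota)\ge0.45|\mathcal B|$. Hence ${\rm Ham}(\iota,\hat\iota)\ge0.1|\mathcal B|$ with probability at least $0.35$, which proves Theorem 3(a). Since $0.35-\eta>\eta$, it also proves $\mathcal M\gtrsim r_{N,m}$.

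### D.2 The price of the fairness guarantee

The base law $\mathbb P$ has $K_a=\Lambda$, $\mu_{a,1}=0$ and $\theta_a=\theta=\sum_j\pm j^{-\beta}e_j$ in both groups. The signs are arbitrary until Section D.3. Primes refer to an alternative law $\mathbb P'\in\mathcal P$.

Suppose ${\rm KL}(\mathbb P,\mathbb P')\le\frac14\log(1/\eta)$. Every event $\mathcal A$ satisfies $\mathbb P(\mathcal A)\log\{1/\mathbb P'(\mathcal A)\}\le{\rm KL}+\log2$. Hence a fair procedure satisfies
$$
\mathbb P\{|{\rm DO}(\hat f)|\vee|{\rm DO}'(\hat f)|\le\delta\}\ge1-\eta-\frac14-\frac{\log2}{\log10}>\frac13 .
$$
It therefore suffices to bound $e=R(f)-R(f^\star)$ from below for every fixed $f$ with
$$
|{\rm DO}(f)|\vee|{\rm DO}'(f)|\le\delta.\tag{23}
$$

Let $B$ be either $\{1\}$ or a block $(I,2I]$, and let $\theta_B$ be the corresponding part of $\theta$. Put $u=\theta_B/\|\Lambda^{-1/2}\theta_B\|$ and $Z=\langle\Lambda^{-1}u,X\rangle$. Under $P_{1,1}$, $Z$ is standard normal. Its correlation $\varrho_B$ with $U_1$ is bounded away from $1$. For $B=\{1\}$ we have $\varrho_B\asymp1$. For a block, $\varrho_B\asymp I^{-\kappa/2}$ and $\|u\|^2\le I^{-\alpha}$.

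Let $\mathbb P'$ translate both means of group $1$ by $hu$, where $0<h\le1$. The likelihood ratio of $P_{1,1}'$ to $P_{1,1}$ is $e^{hZ-h^2/2}$, which differs from $1$ by at most $he^{2|Z|}$. The true positive rate of $f^\star$ in group $1$ increases by $\Phi(t_1^\star+h\varrho_B)-\Phi(t_1^\star)$. Lemma 6 and $d_E(f)\le e$ give
$$
{\rm DO}'(f)-{\rm DO}(f)\ge h\,(c\varrho_B-C\sqrt e).\tag{24}
$$

**The term $\bar\tau\delta_N$, and part (b).** Take $\pi_{1,1}=\pi_{0,0}=p/2$ and $\pi_{1,0}=\pi_{0,1}=(1-p)/2$. As $p$ increases from $1/2$ to $1$, $D(0)$ increases from $0$ to $1$. At the value $p_0$ where $D(0)=3/4$, we have $\tau^\star\ge\tau_0$ for all $\delta\le1/2$, with a constant $\tau_0\in(0,1)$. By continuity, choose $p\in[1/2,p_0]$ with $\tau^\star=\tau_0\bar\tau$.

Use $B=\{1\}$ and $h=\delta_N/\sqrt2$, which is allowed by (20). By (24), either $e\ge c$ or ${\rm DO}'(f)-{\rm DO}(f)\ge c\delta_N$. In the second case, (23) forces $2\delta\ge c\delta_N$ and ${\rm DO}(f)\le\delta-c\delta_N$, so (2) gives $e\ge c\tau^\star\delta_N$. This proves $\mathcal M\gtrsim\bar\tau\delta_N$ and the lower bound in (b). The rule $f\equiv0$ gives $\mathcal M\le1$.

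**The last term in (c).** Let $\kappa<\alpha$, $m<\infty$, $\delta\ge c\delta_N$ and $\pi_{a,y}=1/4$. Take $I=\lceil(C_2m\delta^2/\delta_N^2)^{1/(\alpha-\kappa)}\rceil$ with $C_2$ large. We must show $\mathcal M\gtrsim I^{-\kappa}$. If $I>J_*$, this follows from Section D.1.

Otherwise put $h^2=\delta_N^2I^\alpha/(2m)$, which is at most $1$ and is allowed by (20). If $e\le cI^{-\kappa}$ for a small $c$, then (24) gives
$$
{\rm DO}'(f)-{\rm DO}(f)\gtrsim\delta_N(I^{\alpha-\kappa}/m)^{1/2}\ge C_2^{1/2}\delta .
$$
For large $C_2$, this contradicts (23). Part (c) follows.

### D.3 Rules based on a linear score

Since $\mathcal M_{\rm lin}\ge\mathcal M$, only the last term in (d) remains. Keep the preceding base law, with $\pi_{a,y}=1/4$. Take $I=\lceil(C_2m\delta/\delta_N)^{1/(\alpha-\kappa)}\rceil$ and $B=(I,2I]$. Again we may assume $I\le J_*$.

**The alternative.** Choose the signs of $\theta$ so that $\int u^4\le12\|u\|^4$; this holds on average over random signs. Let $\mathbb P'$ replace $K_1$ by
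$$
K'=\Lambda+h\,u\otimes u,\qquad h=\delta_NI^\alpha/(5m).
$$
By (21), ${\rm KL}\le6Nm^2h^2I^{-2\alpha}\le\frac14\log(1/\eta)$. Also $h\le N^{-c}$, because $J_*^{2\alpha+1}\lesssim Nm^2$.

To check that $\mathbb P'\in\mathcal P$, note first that $\Lambda\preceq K'\preceq(1+h)\Lambda$, and that only the eigenfunctions within the block change. Let $(\lambda,\phi)$ be a new eigenpair. In the coordinates $e_i$, it satisfies $(\lambda-i^{-\alpha})\phi_i=h\langle u,\phi\rangle u_i$. Let $j\in B$ minimise $|\lambda-j^{-\alpha}|$. For $i\in B$ we have $u_i^2\asymp I^{-\alpha-1}$ and $|\lambda-i^{-\alpha}|\gtrsim|i-j|I^{-\alpha-1}$. Therefore
$$
|\langle u,\phi\rangle|\le|u_j|+Ch\log(2I)\,|\langle u,\phi\rangle| .
$$
It follows that $|\langle u,\phi\rangle|\le2|u_j|$, that is, $|\langle\theta,\phi\rangle|\le2j^{-\beta}$. Reordering the eigenvalues changes indices by at most a constant factor, so Assumption 2 holds.

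**Sensitivity of a linear-score rule.** Let $f(x,1)=F(\hat U)$ satisfy (23), where the linear score $\hat U$ is standardised under $P_{1,1}$. Suppose that $e\le cI^{-\kappa}$ with $c$ small. All expectations below are under $P_{1,1}$.

By Lemma 6,
$$
\mathbb E(fZ)\ge\Phi'(t_1^\star)\varrho_B-C\sqrt e\gtrsim I^{-\kappa/2}.
$$
Since $\mathbb E(fZ)={\rm corr}(\hat U,Z)\,\mathbb E\{F(\hat U)\hat U\}$, we obtain ${\rm corr}(\hat U,Z)^2\gtrsim I^{-\kappa}$.

Next, $\mathbb E\{f^\star(U_1^2-1)\}=-t_1^\star\Phi'(t_1^\star)$ is a negative constant, because $t_1^\star=\Delta/2$. By Lemma 6 and Cauchy–Schwarz, replacing $f^\star$ by $f$ changes it by $O(e^{1/4})$. Gaussian regression gives
$$
\mathbb E\{f(U_1^2-1)\}={\rm corr}(U_1,\hat U)^2\,\mathbb E\{F(\hat U)(\hat U^2-1)\}.
$$
Hence $\mathbb E\{F(\hat U)(\hat U^2-1)\}\le-c$.

Under $P_{1,1}'$ we have $\hat U\sim N(0,1+h')$, where $h'=h\,{\rm corr}(\hat U,Z)^2\le N^{-c}$. Expanding this density in $L^1$,
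$$
{\rm DO}'(f)-{\rm DO}(f)=\tfrac12h'\,\mathbb E\{F(\hat U)(\hat U^2-1)\}+O(h'^2).
$$
Its modulus is at least $chI^{-\kappa}\gtrsim C_2\delta$. For large $C_2$, this contradicts (23). Thus $\mathcal M_{\rm lin}\gtrsim I^{-\kappa}$, which completes the proof of Theorem 3. ∎

## E Technical lemmas

**(E1)** (Koltchinskii and Lounici, 2017.) Let $\hat\Sigma$ be the empirical second moment of $n$ independent $N(0,\Sigma)$ vectors in a separable Hilbert space, with $\|\Sigma\|\le1$. If $x\ge1$ and ${\rm tr}\,\Sigma+x\le n$, then $\|\hat\Sigma-\Sigma\|\le C\{({\rm tr}\,\Sigma+x)/n\}^{1/2}$ with probability at least $1-e^{-x}$.

**(E2)** (Bandeira, Boedihardjo and van Handel, 2023, Corollary 2.2 and Lemma 2.5.) For fixed $M\times M$ matrices $B_i$, put
$$
\sigma_B^2=\Big\|\sum_iB_iB_i^*\Big\|\vee\Big\|\sum_iB_i^*B_i\Big\|,\qquad v_B^2=\sup_{\|B\|_{\rm HS}\le1}\sum_i\langle B_i,B\rangle_{\rm HS}^2 .
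$$
For independent standard normal $g_i$, we have $\mathbb E\|\sum_ig_iB_i\|\le C\{\sigma_B+v_B\log^{3/2}(2M)\}$.

**(E3)** (Tropp, 2016, Section 5.) Independent positive semidefinite $d\times d$ matrices $T_i$ satisfy
$$
\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\log(2d)\,\mathbb E\max_i\|T_i\| .
$$

**(E4)** (Einmahl and Li, 2008, Theorem 4 of the arXiv version.) Let $\bar\zeta$ be the average of $n$ independent copies of a centred vector $\zeta$ in a separable Banach space. Let the weak variance $v$ be the supremum of $\mathbb E\psi(\zeta)^2$ over linear functionals $\psi$ of norm at most one. For $p>2$ and $x>0$,
$$
\mathbb P\{\|\bar\zeta\|\ge2\mathbb E\|\bar\zeta\|+x\}\le e^{-nx^2/(3v)}+C_p\,n\,\mathbb E\|\zeta\|^p/(nx)^p .
$$

**(E5)** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12.) Suppose that laws indexed by $\{\pm1\}^d$ are within total variation distance $x$ whenever their indices are neighbours. Then every estimator $\hat\iota$ satisfies $\max_\iota\mathbb E_\iota{\rm Ham}(\hat\iota,\iota)\ge d(1-x)/2$.
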